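\documentclass[a4paper,11pt]{scrartcl}
\addtokomafont{disposition}{\rmfamily}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fs}{\mathcal{F}_\infty}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathsf{A}}
\renewcommand{\O}{\mathsf{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\numberwithin{equation}{section}

\begin{document}

\title{Invariant and Convex Scoring Functions for Equivariant Functionals}
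\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{Abstract.}
When a statistical functional is equivariant, one would like to rank forecasts for it with a scoring function that respects the same symmetry. We study when such a scoring function exists, assuming that the functional is elicited by some continuous, locally dominated score. If an $\R^k$-valued functional commutes with translations and with the change of sign, then it has a strictly consistent scoring function with invariant score differences and convex expected scores. Hence the elicitable location and regression functionals with these symmetries are exactly the M-functionals with an even convex loss. For mixture-continuous functionals, translation equivariance alone guarantees invariant forecast rankings if and only if $k\le2$. Affine equivariant, mixture-continuous functionals of location and scatter admit invariant rankings in every dimension $d$. If $d\ge2$ and such a functional has a positive breakdown point, then it is the maximum likelihood functional of an elliptical family, and its breakdown point is at most $1/(d+1)$. Neither differentiability nor identifiability is assumed.
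\end{abstract}

\section{Introduction}

Measurements come with conventions. Somebody has to fix the origin of a temperature scale, decide whether a financial loss carries a plus or a minus sign, and choose the axes in which wind is recorded. The usual targets of forecasting and estimation follow a change of convention in the obvious way. The verdict on which of two forecasters did better may nevertheless be reversed, because it depends on the loss function used to compare them.

We work in the framework of \citet{Gneiting2011}. It consists of a class $\F$ of distributions on a measurable observation domain $\O$, an action domain $\A\subseteq\R^k$, and a functional $T\colon\F\to\A$. A scoring function is a map $S\colon\A\times\O\to\R$ such that $S(x,\cdot)$ is $F$-integrable for all $x\in\A$ and $F\in\F$. We write $\bar S(x,F)=\E_FS(x,Y)$.

\begin{defn}[Consistency and elicitability]
We call $S$ \emph{consistent} for $T$ if $T(F)$ minimizes $\bar S(\cdot,F)$ for every $F\in\F$, and \emph{strictly consistent} if it is always the only minimizer. Functionals with a strictly consistent scoring function are \emph{elicitable}.
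\end{defn}

Two strictly consistent scoring functions can rank imperfect forecasts differently \citep{Patton2020}. \citet{FZ2019} proposed two criteria for choosing between them.\footnote{Statement numbers for this reference are those of arXiv:1711.09628v1.} One is order-sensitivity. In its version on line segments, it asks that $\bar S(\cdot,F)$ increase along every ray starting at $T(F)$. The other applies when $T$ is equivariant under a group. It asks that $S$ be order-preserving, meaning that rankings do not change when forecasts and observations are transformed together. This leads to two existence questions.
\begin{enumerate}[(i)]
\item Does an equivariant elicitable functional have an order-preserving strictly consistent scoring function?
\item If so, can it be chosen order-sensitive, or even convex?
\end{enumerate}
Question (i) is raised in the introduction of \citet{FZ2019}. Their Proposition 4.7 describes the scores with translation invariant differences, provided that there are any. Existence has been decided for individual functionals whose consistent scores are all known, such as the mean, quantiles, expectiles, and the pair of Value at Risk and Expected Shortfall \citep{Savage1971,NoldeZiegel2017,FZ2019}.

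General structure theorems are available for $k=1$. Under continuity assumptions, elicitable monetary risk measures are shortfall risk measures \citep{Weber2006,BelliniBignozzi2015}, and elicitable real-valued functionals are identifiable and have order-sensitive scores \citep{Steinwart2014}. On finite outcome spaces, essentially all of them have convex scores \citep{FinocchiaroFrongillo2018}. \citet{BarczyPales2024} axiomatize real-valued Z-estimators and name the multivariate case as an open direction. These arguments use the order of the real line. For $k\ge2$, an estimating equation has to satisfy integrability conditions before it comes from a score \citep{FZ2016}. Such conditions can be very restrictive; see \citet{Navas2026} for barycentres on the simplex. \citet{DFZ2024} show that the losses suitable for M-estimation are essentially the strictly consistent ones, so (i) and (ii) are also questions about estimation.

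This article treats both questions for groups that act transitively on $\A$. Averaging a given score over the group does not answer them, since the group is not compact. In Section~\ref{sec:analytic} we instead move the gradient of a smoothed score from one point of $\A$ to all the others. This gives an equivariant identification function, and it remains to decide whether it can be integrated.

Section~\ref{sec:symmetric} contains the main result, Theorem~\ref{thm:main}. For functionals that commute with translations and with the change of sign, both questions have a positive answer in every dimension. We obtain axiomatic characterizations of the multivariate versions of the convex M-functionals of \citet{Huber1964}, and of monotone generalized M-functionals in regression. For location, the loss is unique up to equivalence unless it is additively separable.

Section~\ref{sec:beyond} deals with groups that contain no point reflection of $\A$. For translations alone, the answer to (i) is positive if and only if $k\le2$ (Theorem~\ref{thm:plane} and Proposition~\ref{prop:counter}). For affine equivariant location and scatter it is always positive, and the score takes one of two explicit forms (Theorem~\ref{thm:scatter}). As a consequence, the breakdown bound $1/(d+1)$, which goes back to the study of M-estimators by \citet{Maronna1976}, already follows from elicitability (Theorem~\ref{thm:breakdown}).

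\section{Analytic properties of equivariant functionals}\label{sec:analytic}

\subsection{Equivariance and order-preservation}

Throughout, $\A\subseteq\R^k$ is open and convex. A Lie group $G$ acts measurably on $\O$, and smoothly and transitively on $\A$. The stabilizer $K$ of a fixed point $o\in\A$ is compact. As $\A$ is contractible, there is a smooth map $\sigma\colon\A\to G$ with $\sigma(x)o=x$ and $\sigma(o)=e$. The basic case is $G=\A=\R^k$ with $o=0$ and $\sigma(x)=x$.

Let $gF$ be the law of $gY$ for $Y\sim F$. Let $\D$ be the set of smooth, compactly supported probability densities on $G$ with respect to left Haar measure, and put $F^\eta=\int\eta(g)\,gF\dint g$ for $\eta\in\D$. We always make the following assumption.

\medskip\noindent
\textbf{Assumption (F).} The class $\F$ is non-empty and convex, and it contains $gF$ and $F^\eta$ for all $F\in\F$, $g\in G$ and $\eta\in\D$.
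\medskip

We call $\F$ \emph{rich} if it also contains $\eps F+(1-\eps)\delta_y^\eta$ for all $F\in\F$, $y\in\O$, $\eta\in\D$ and $\eps\in(0,1)$. For the translation group or the affine group of $\R^d$, the compactly supported distributions form a rich class. So do the distributions with a density, or with a positive density, with or without a moment condition.

\begin{defn}
\begin{enumerate}[(i)]
\item $T$ is \emph{equivariant} if $T(gF)=gT(F)$ for all $g\in G$, $F\in\F$. It is \emph{mixture-continuous} if $\lambda\mapsto T((1-\lambda)F+\lambda F')$ is continuous on $[0,1]$ for all $F,F'\in\F$.
\item $S$ is \emph{regular} if $(x,g)\mapsto S(x,gy)$ is continuous for every $y$, and the supremum of its modulus over any compact subset of $\A\times G$ is integrable in $y$ under every $F\in\F$. We call $T$ \emph{regularly elicitable} if it has a regular strictly consistent scoring function.
\item Let $\chi\colon G\to(0,\infty)$. Then $S$ has \emph{$\chi$-invariant differences} if
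\begin{equation}\label{eq:chi}
\bar S(gx,gF)-\bar S(gx',gF)=\chi(g)\big(\bar S(x,F)-\bar S(x',F)\big)
\end{equation}
for all $g,x,x',F$. For $\chi\equiv1$ we speak of \emph{invariant differences}. We call $S$ \emph{order-preserving} if the two differences in \eqref{eq:chi} always have the same sign.
\end{enumerate}
\end{defn}

On compactly supported distributions on $\R^d$, every jointly continuous score is regular. Fix $\eta_n\in\D$ with supports shrinking to $e$. For regular $S$, dominated convergence gives
\begin{equation}\label{eq:approx}
\bar S(\cdot,gF^{\eta_n})\to\bar S(\cdot,gF)\quad\text{locally uniformly,}
\end{equation}
whenever $F\in\F$ or $F$ is a point mass. Thus, on a rich class, \eqref{eq:chi} for a regular score extends first to $F=\delta_y^\eta$ and then to $F=\delta_y$. The same is true for convexity of $\bar S(\cdot,F)$.

An equivariant functional is surjective. The next lemma shows that \eqref{eq:chi} is the only way to preserve rankings.

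\begin{lem}\label{lem:ordinal}
A strictly consistent scoring function for an equivariant functional is order-preserving if and only if it has $\chi$-invariant differences for some $\chi$.
\end{lem}

\begin{proof}
Sufficiency is clear. Let $S$ be order-preserving, and fix $g$ and $x\ne x'$. The two differences in \eqref{eq:chi} are affine in $F$, have the same sign, and take both signs. Mixing distributions of opposite signs to reach a common zero shows that they are proportional, with a factor $\chi(x,x')>0$.

For distinct $x,x',x''$, the functions $\bar S(x,\cdot)$, $\bar S(x',\cdot)$, $\bar S(x'',\cdot)$ are affinely independent. Otherwise one of them would be a convex combination of the other two, and the corresponding forecast would never be the unique minimizer. Adding differences now gives $\chi(x,x')=\chi(x',x'')=\chi(x,x'')$. So the factor depends only on $g$.
\end{proof}

We need two further elementary facts. The first is the linear algebra behind Osband's principle \citep{Osband1985,FZ2016}.

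\begin{lem}\label{lem:osband}
Let $U\colon\mathcal C\to\R^k$ and $L\colon\mathcal C\to\R$ be affine maps on a convex set. Suppose that $0$ is an interior point of $U(\mathcal C)$ and that $L$ vanishes wherever $U$ does. Then $L=v^\top U$ for a unique $v\in\R^k$.
\end{lem}

\begin{proof}
Choose a $k$-simplex in $\mathcal C$ that $U$ maps onto a neighbourhood of $0$. On it, $L=v^\top U$ for a unique $v$. Any point of $\mathcal C$ can be mixed, with positive weight, with a point of the simplex to give a zero of $U$. Hence $L-v^\top U$ vanishes at that point, too.
\end{proof}

\begin{lem}\label{lem:strict}
Let $T$ be elicitable and let $S^*$ be consistent for $T$. If every $x\in\A$ is the unique minimizer of $\bar S^*(\cdot,F_x)$ for some $F_x\in\F$, then $S^*$ is strictly consistent.
\end{lem}

\begin{proof}
Let $x$ minimize $\bar S^*(\cdot,F)$. For $\lambda\in(0,1]$ it is the unique minimizer under $(1-\lambda)F+\lambda F_x$, so $T$ equals $x$ at these mixtures. Take a strictly consistent $S$ and let $\lambda\downarrow0$. Then $x$ minimizes $\bar S(\cdot,F)$, that is, $x=T(F)$.
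\end{proof}

\subsection{Smoothing}

For the rest of this section, $T$ is equivariant and $S$ is regular and strictly consistent for $T$. We obtain differentiability by convolution over the group, a device due to \citet{Garding1947}. For $\kappa\in\D$ let
\[
S^\kappa(x,y)=\int\kappa(g)\,S(g^{-1}x,g^{-1}y)\dint g .
\]
By equivariance, every score under the integral is strictly consistent. So $S^\kappa$ is regular and strictly consistent, and
\begin{equation}\label{eq:shift}
S^\kappa(hx,hy)=S^{\kappa(h\,\cdot)}(x,y),\qquad h\in G.
\end{equation}
Call a distribution \emph{smooth} if it is a finite mixture of distributions $P^\eta$, where $P\in\F$ or $P$ is a point mass. The class $\Fs$ of smooth members of $\F$ is convex and $G$-invariant, and $T(\Fs)=\A$. A change of variables gives
\[
\bar S^\kappa(x,hP^\eta)=\iint\kappa(\sigma(x)g)\,\eta(h^{-1}\sigma(x)g')\,\bar S(g^{-1}o,g^{-1}g'P)\dint g\dint g'.
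\]
Hence $(x,h)\mapsto\bar S^\kappa(x,hF)$ is $C^\infty$ for every smooth $F$.

Now let $\kappa$ be $K$-invariant, that is, $\kappa(h\,\cdot)=\kappa$ for $h\in K$. We attach to each $z\in\A$ the strictly consistent score
\[
Q(x,z,y)=S^\kappa\big(\sigma(z)^{-1}x,\sigma(z)^{-1}y\big)=\int\kappa(\sigma(z)^{-1}g)\,S(g^{-1}x,g^{-1}y)\dint g ,
\]
and use its gradient only at the point $z$. For smooth $F$ put
\[
V(x,F)=\nabla_x\bar Q(x,z,F)\big|_{z=x},\qquad \omega_F=\sum_{i=1}^kV_i(\cdot,F)\dint x_i,
\]
and let $J(x,F)$ be the Jacobian of $V(\cdot,F)$ at $x$. These objects are affine in $F$ and in $\kappa$. Note that $V(o,F)=\nabla\bar S^\kappa(o,F)$. We write $g^*$ for the pull-back of forms under $x\mapsto gx$.

\begin{lem}\label{lem:form}
\begin{enumerate}[\upshape(i)]
\item $g^*\omega_{gF}=\omega_F$ for all $g\in G$ and all smooth $F$.
\item If $F\in\Fs$ and $t=T(F)$, then $V(t,F)=0$, and $J(t,F)=\nabla_x^2\bar Q(t,t,F)$ is symmetric and positive semi-definite.
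\item Let $m\colon\A\to(0,\infty)$ be smooth with $m(gx)=\chi(g)m(x)$. Suppose that $\diff(m\omega_F)$ vanishes at $o$ for all $F\in\Fs$. Then there is a regular scoring function $S^*$ with $\chi$-invariant differences such that $\nabla\bar S^*(\cdot,F)=mV(\cdot,F)$ for all $F\in\Fs$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Since $\sigma(gz)^{-1}g\sigma(z)\in K$, equation \eqref{eq:shift} gives $Q(gx,gz,gy)=Q(x,z,y)$. Take expectations and differentiate in $x$.

(ii) By consistency, $\nabla_x\bar Q(t,z,F)=0$ for every $z$. So $V(t,F)=0$, and the derivative with respect to $z$ does not contribute to $J(t,F)$. What remains is a Hessian at a minimum.

(iii) By (i), $g^*(m\omega_{gF})=\chi(g)\,m\omega_F$. Hence every $m\omega_F$, $F\in\Fs$, is closed on all of $\A$. With $x_s=o+s(x-o)$, define
\[
S^*(x,y)=m(x)Q(x,x,y)-\int_0^1(x-o)^\top\nabla_z\big[m(z)Q(x_s,z,y)\big]_{z=x_s}\dint s .
\]
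The derivative falls only on $m$ and $\kappa$, so $S^*$ is well defined and regular. For $F\in\Fs$, differentiating $s\mapsto m(x_s)\bar Q(x_s,x_s,F)$ shows that
\[
\bar S^*(x,F)-\bar S^*(o,F)=\int_0^1m(x_s)\,(x-o)^\top V(x_s,F)\dint s .
\]
The Poincar\'e lemma gives the formula for the gradient. This implies \eqref{eq:chi} for $S^*$ on $\Fs$, and \eqref{eq:approx} extends it to $\F$.
\end{proof}

\subsection{Identifiability}

In this subsection $T$ is also mixture-continuous. Its results are not needed for Theorem~\ref{thm:main}. We start from an argument of \citet[Proposition 3]{Nau1985}; compare \citet[Propositions 2.5, 2.7 and 2.9]{FZ2019}. Let $\gamma(\lambda)=T((1-\lambda)F+\lambda F')$. If $\gamma(\lambda)\ne T(F)$, then $\gamma(\lambda)$ is worse than $T(F)$ under $F$ and better under the mixture. Therefore
\begin{equation}\label{eq:nau}
\gamma(\lambda)\ne T(F)\quad\Longrightarrow\quad\bar S(\gamma(\lambda),F')<\bar S(T(F),F').
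\end{equation}

\begin{lem}\label{lem:cont}
For any regular strictly consistent $S$, the only local minimizer of $\bar S(\cdot,F)$ is $T(F)$. If $\bar S(\cdot,F_n)\to\bar S(\cdot,F)$ locally uniformly, then $T(F_n)\to T(F)$.
\end{lem}

\begin{proof}
The first claim follows from \eqref{eq:nau} and surjectivity. For the second, take a small sphere around $t=T(F)$. For large $n$ we have $\bar S(\cdot,F_n)>\bar S(t,F_n)$ on it. By \eqref{eq:nau}, the mixture path from $t$ to $T(F_n)$ cannot meet the sphere.
\end{proof}

\begin{prop}\label{prop:ident}
There is a $K$-invariant $\kappa\in\D$ with the following properties.
\begin{enumerate}[\upshape(i)]
\item $0$ is an interior point of $V(o,\Fs)$.
\item For $F\in\Fs$, we have $V(x,F)=0$ if and only if $x=T(F)$.
\item For every compact $C\subset\A$ there is $P\in\Fs$ such that $J(T(F'),F')$ is positive definite whenever $F'=(1-\eps)F+\eps P$ with $F\in\Fs$, $\eps\in(0,1)$ and $T(F')\in C$.
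\end{enumerate}
\end{prop}

\begin{proof}
We first find a non-degenerate minimum. Take any $\kappa_0\in\D$ and consider the functions $f=\bar S^{\kappa_0}(\cdot,F)$, $F\in\Fs$. Let $r$ be the largest dimension spanned by their gradients at a point. Choose $f_1,\dots,f_r$ with independent gradients on an open set $N$. Then every $f$ is locally constant on the fibres of $(f_1,\dots,f_r)$ in $N$. Each point of $N$ is the unique minimizer of some $f$, so $r=k$. After shrinking $N$, we may use $f_1,\dots,f_k$ as coordinates on it.

Let $f_0$ have its minimizer in $N$. For small $\theta_i>0$, the function $f_0+\sum_i\theta_if_i$ is a positive multiple of an expected score, and its minimizer lies in $N$ by Lemma~\ref{lem:cont}. By Sard's theorem we can choose $-\theta$ to be a regular value of the gradient of $f_0$ in the new coordinates. The Hessian at the minimizer is then positive definite.

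Using \eqref{eq:shift}, move this minimizer to $o$. We obtain $\kappa_1\in\D$ and $F_0\in\Fs$ with $T(F_0)=o$ and $\nabla^2\bar S^{\kappa_1}(o,F_0)$ positive definite. Put $\kappa=\int_K\kappa_1(h\,\cdot)\dint h$. The Hessians belonging to $\kappa_1(h\,\cdot)$ are positive semi-definite, continuous in $h$, and definite at $h=e$. So $J(o,F_0)=\nabla^2\bar S^\kappa(o,F_0)$ is positive definite.

(i) By Lemma~\ref{lem:form}(i), the map $x\mapsto V(o,\sigma(x)^{-1}F_0)$ vanishes at $o$ and has the invertible derivative $J(o,F_0)$ there.

(ii) By (i), there are a $k$-simplex $\Theta\subset\R^k$ with $0$ in its interior and an affine family $P_\theta\in\Fs$, $\theta\in\Theta$, with $V(o,P_\theta)=\theta$. Mixing the family with a large proportion of $F_0$ and rescaling $\Theta$, we may assume that $\nabla^2\bar S^\kappa(o,P_0)$ is positive definite. By the implicit function theorem, $\bar S^\kappa(\cdot,P_\theta)$ has a local minimizer $x(\theta)$ for small $\theta$, and $\theta\mapsto x(\theta)$ is a local diffeomorphism with $x(0)=o$. Lemma~\ref{lem:cont} gives $x(\theta)=T(P_\theta)$.

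By equivariance, it suffices to show that $V(o,F)=0$ implies $T(F)=o$. The map
\[
\Psi_\lambda(\theta)=T\big((1-\lambda)P_\theta+\lambda F\big),\qquad\lambda\in[0,1),\ \theta\in\Theta,
\]
is jointly continuous by Lemma~\ref{lem:cont}. If $\Psi_\lambda(\theta)=o$, then $(1-\lambda)\theta=0$ by Lemma~\ref{lem:form}(ii). In particular $o\notin\Psi_\lambda(\partial\Theta)$, so the Brouwer degree of $\Psi_\lambda$ at $o$ does not depend on $\lambda$. For $\lambda=0$ it is $\pm1$. Hence $o$ always has a preimage, which must be $\theta=0$. Thus $o$ minimizes the expected score under $(1-\lambda)P_0+\lambda F$ for all $\lambda<1$, and so also for $\lambda=1$.

(iii) Every $z$ near $o$ equals $T(P_\theta)$ for some $\theta$ with $J(z,P_\theta)$ positive definite. By equivariance and compactness, there are $H_1,\dots,H_n\in\Fs$ such that every $z\in C$ equals $T(H^z)$ for a mixture $H^z$ of them with $J(z,H^z)$ positive definite. Let $P$ be their average. For $F'$ as in the statement and $z=T(F')$, we can write $F'=(\eps/n)H^z+(1-\eps/n)F''$ with $F''\in\Fs$. Then $V(z,F'')=0$, so $T(F'')=z$ by (ii). Hence $J(z,F'')$ is positive semi-definite, and $J(z,F')$ is definite.
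\end{proof}

\begin{prop}\label{prop:global}
For $\kappa$ as in Proposition~\ref{prop:ident}, any score $S^*$ obtained from Lemma~\ref{lem:form}(iii) is strictly consistent for $T$.
\end{prop}

\begin{proof}
Let $F\in\Fs$ and $x\in\A$, and choose $F_x\in\Fs$ with $T(F_x)=x$. Let $C$ be a compact neighbourhood of the mixture path from $x$ to $T(F)$, and take $P$ from Proposition~\ref{prop:ident}(iii). Put
\[
H_\lambda=(1-\eps)\big((1-\lambda)F_x+\lambda F\big)+\eps P,\qquad f_\lambda=\bar S^*(\cdot,H_\lambda),\qquad\gamma(\lambda)=T(H_\lambda).
\]
For small $\eps>0$, the path $\gamma$ stays in $C$ by Lemma~\ref{lem:cont}. It solves $\nabla f_\lambda(\gamma)=0$ with a positive definite Hessian $M_\lambda=m(\gamma)J(\gamma,H_\lambda)$. So it is differentiable, and $M_\lambda\gamma'=-\nabla(f_1-f_0)(\gamma)$. Since $\nabla f_1(\gamma)=(1-\lambda)\nabla(f_1-f_0)(\gamma)$, we get
\[
\frac{\diff}{\diff\lambda}f_1(\gamma(\lambda))=-(1-\lambda)\,\gamma'(\lambda)^\top M_\lambda\gamma'(\lambda)\le0 .
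\]
Letting $\eps\downarrow0$ gives $\bar S^*(T(F),F)\le\bar S^*(x,F)$. By \eqref{eq:approx} and Lemma~\ref{lem:cont}, this extends to all $F\in\F$. Finally, $x$ is the only critical point of $\bar S^*(\cdot,F_x)$ by Proposition~\ref{prop:ident}(ii), so Lemma~\ref{lem:strict} applies.
\end{proof}

It remains to find an integrating factor $m$. By Lemma~\ref{lem:form}(ii) and Proposition~\ref{prop:ident}(ii), the form $\diff\omega_F$ vanishes at $o$ whenever $\omega_F$ does. Lemma~\ref{lem:osband} therefore gives a unique alternating bilinear map $\tau\colon\R^k\times\R^k\to\R^k$ with
\begin{equation}\label{eq:tau}
\diff\omega_F(o)(v,w)=\omega_F(o)\big(\tau(v,w)\big)\qquad\text{for all }F\in\Fs .
\end{equation}
By uniqueness, $\tau$ commutes with the action of $K$ on the tangent space at $o$.

\section{Symmetric functionals and convex scoring functions}\label{sec:symmetric}

\subsection{Invariance and order-sensitivity}

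Let $G=\R^k$ act on $\A=\R^k$ by translation. The observation domain is arbitrary, and we write $y+c$ for the action on it. Let $y\mapsto-y$ denote a measurable involution of $\O$ with $-(y+c)=(-y)-c$, and assume that $\F$ is closed under it. We call $T$ \emph{symmetric} if
\[
T(F+c)=T(F)+c\quad\text{and}\quad T(-F)=-T(F)\qquad\text{for all }F\in\F,\ c\in\R^k .
\]
This is a condition on the functional. The distributions need not be symmetric.

\begin{thm}\label{thm:main}
Every symmetric, regularly elicitable functional $T\colon\F\to\R^k$ has a regular strictly consistent scoring function $S^*$ such that
\begin{enumerate}[\upshape(i)]
\item the differences of $S^*$ are invariant under translations and under the change of sign;
\item $\bar S^*(\cdot,F)$ is convex for every $F\in\F$.
\end{enumerate}
In particular, $S^*$ is order-preserving and strictly order-sensitive on line segments, and $T$ is mixture-continuous. If $\F$ is rich, then {\upshape(i)} and {\upshape(ii)} hold for every single observation.
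\end{thm}

\begin{proof}
\emph{Step 1: Integrability and convexity.} As $K$ is trivial, every $\kappa\in\D$ is admissible, and $V(x,F)=V(0,F-x)$. The class $\Fs$ is closed under the change of sign. For $F\in\Fs$, the mixture $F^s=\frac12F+\frac12(-F)$ satisfies $T(F^s)=0$. Hence $V(0,F^s)=0$, that is, $V(0,-F)=-V(0,F)$. Applying this to $F-x$ gives
\begin{equation}\label{eq:odd}
V(-x,-F)=-V(x,F).
\end{equation}
Differentiation at $x=0$ yields $J(0,-F)=J(0,F)$, and so
\[
J(0,F)=J(0,F^s).
\]
By Lemma~\ref{lem:form}(ii), the right-hand side is a Hessian at a minimum. Thus $J(x,F)=J(0,F-x)$ is symmetric and positive semi-definite for \emph{all} $x\in\R^k$ and $F\in\Fs$.

\emph{Step 2: Choice of $\kappa$.} We indicate the dependence on $\kappa$ by a superscript. Choose $\kappa\in\D$ and $F_0\in\Fs$ such that $J^\kappa(0,F_0)$ has maximal rank, and let $v$ be in its kernel. For any $\kappa'\in\D$ and $F\in\Fs$, Step 1 gives
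\[
J^{(\kappa+\kappa')/2}\big(0,\tfrac12F_0+\tfrac12F\big)\succeq\tfrac14\big(J^\kappa(0,F_0)+J^{\kappa'}(0,F)\big).
\]
Maximality forces $J^{\kappa'}(0,F)v=0$. This holds for all translates of $F$, so $x\mapsto v^\top V^{\kappa'}(x,F)$ is constant. It vanishes at $T(F)$, hence everywhere. By \eqref{eq:shift},
\[
v^\top\nabla\bar S^\kappa(c,F)=v^\top V^{\kappa(c+\cdot)}(c,F)=0\qquad\text{for all }c\in\R^k.
\]
Since $S^\kappa$ is strictly consistent, $v=0$. Replacing $F_0$ by $F_0^s$, we have $T(F_0)=0$ and $J^\kappa(0,F_0)$ positive definite.

For this $\kappa$ and $m\equiv1$, Lemma~\ref{lem:form}(iii) gives a regular score $S^*$. By Step 1 and \eqref{eq:odd}, it satisfies (i) and (ii) on $\Fs$. By \eqref{eq:approx} it satisfies them on $\F$. It is consistent on $\Fs$, because critical points of convex functions are minimizers. Moreover, each $x$ is the unique minimizer of $\bar S^*(\cdot,F_0+x)$.

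\emph{Step 3: Consistency on $\F$.} Let $F\in\F$ and $t=T(F)$. The convex function $\bar S^*(\cdot,F_0+t)$ has a unique minimizer, so it grows at least linearly. The function $\bar S^*(\cdot,F)$ has an affine minorant. Hence there is $\lambda\in(0,1)$ such that $\bar S^*(\cdot,H)$ is coercive for $H=(1-\lambda)F+\lambda(F_0+t)$. Both components of $H$ have the value $t$, so $T(H)=t$.

Let $S$ be regular and strictly consistent, and put $H_n=(1-\lambda)F^{\eta_n}+\lambda(F_0+t)\in\Fs$. The point $T(H_n)$ minimizes both $\bar S(\cdot,H_n)$ and $\bar S^*(\cdot,H_n)$. The latter functions are convex and converge locally uniformly to a coercive function, so the sequence $T(H_n)$ is bounded. A limit point minimizes $\bar S(\cdot,H)$ and therefore equals $t$. It also minimizes $\bar S^*(\cdot,H)$. Since $\nabla\bar S^*(t,F_0+t)=0$, all directional derivatives of $\bar S^*(\cdot,F)$ at $t$ are non-negative. So $t$ minimizes this convex function.

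Strict consistency follows from Lemma~\ref{lem:strict}. A convex function with a unique minimizer increases strictly along the rays starting there, and minimizers of convex functions converging to it converge to that point. This gives order-sensitivity and mixture-continuity. The last assertion follows as noted after \eqref{eq:approx}.
\end{proof}

Step 1 is related to Cartan's observation that invariant forms on a symmetric space are closed. Here the individual forms $\omega_F$ are not invariant, and the symmetrization of $F$ makes up for this.

\subsection{Location and regression functionals}

\begin{cor}\label{cor:location}
Let $\O=\R^k$, and let $\F$ be rich and closed under the change of sign. A functional $T\colon\F\to\R^k$ is symmetric and regularly elicitable if and only if there is an even convex function $\rho\colon\R^k\to\R$ such that
\[
S_\rho(x,y)=\rho(x-y)-\rho(-y)
\]
is a strictly consistent scoring function for $T$. On the class of all compactly supported distributions, the functions $\rho$ that occur are exactly the even, strictly convex ones.
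\end{cor}

\begin{proof}
Take $S^*$ from Theorem~\ref{thm:main} and put $\rho=S^*(\cdot,0)$. This function is even and convex, and $S^*(x,y)-S^*(0,y)=S_\rho(x,y)$. Conversely, $S_\rho$ has invariant differences, so the functional it elicits is symmetric. It is regular because $S_\rho(x,y+c)=S_\rho(x-c,y)-S_\rho(-c,y)$, and on a compact set a convex function is bounded by a fixed multiple of its largest modulus at finitely many fixed points.

If $\rho$ is even and strictly convex, the expected scores under compactly supported distributions are strictly convex and coercive. If $\rho$ is affine on a segment $[u-v,u+v]$ with $v\neq0$, the expected score under $\frac12\delta_u+\frac12\delta_{-u}$ is minimal on all of $[-v,v]$.
\end{proof}

The two symmetries also come close to determining the score.

\begin{prop}\label{prop:unique}
Let $\rho$ and $\tilde\rho$ represent the same functional in Corollary~\ref{cor:location}, with $\rho(0)=\tilde\rho(0)=0$. Then there are a decomposition $\R^k=E_1\oplus\dots\oplus E_n$ and $\lambda_1,\dots,\lambda_n>0$ such that, for $u_j\in E_j$,
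\[
\rho(u_1+\dots+u_n)=\sum_j\rho(u_j),\qquad\tilde\rho(u_1+\dots+u_n)=\sum_j\lambda_j\rho(u_j).
\]
\end{prop}

\begin{proof}
For $F\in\Fs$, the function $\bar S_\rho(\cdot,F)$ is smooth and convex with a unique minimizer. Its gradient therefore covers a neighbourhood of $0$, and by Sard's theorem its Hessian is positive definite somewhere. Apply Lemma~\ref{lem:osband} to the two gradients at $0$, in both directions, and translate. We get an invertible matrix $M$ with $\nabla\bar S_{\tilde\rho}=M\nabla\bar S_\rho$ on $\R^k\times\Fs$. Comparing Hessians shows that $M$ is a product of two positive definite matrices. So it is diagonalizable, with distinct eigenvalues $\lambda_j>0$.

By richness, $\nabla\tilde\rho=M\nabla\rho$ in the sense of generalized functions. Let $E_j$ be the eigenspaces of $M^\top$. Then $\partial_v\tilde\rho=\lambda_j\partial_v\rho$ for $v\in E_j$. For $v\in E_i$ and $w\in E_j$, this gives $(\lambda_i-\lambda_j)\partial_v\partial_w\rho=0$. Both formulae follow.
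\end{proof}

In linear regression, an observation is a pair $(z,y)\in\O=(\R^k\setminus\{0\})\times\R$. The actions are $(z,y)+c=(z,y+z^\top c)$ and $-(z,y)=(z,-y)$. Symmetry then means regression equivariance together with sign equivariance.

\begin{cor}\label{cor:regression}
Let $\F$ be rich and closed under the change of sign. A regression functional is symmetric and regularly elicitable if and only if it has a strictly consistent scoring function
\[
S(x,(z,y))=\rho(z,y-z^\top x)-\rho(z,y),
\]
where each $\rho(z,\cdot)\colon\R\to\R$ is even and convex.
\end{cor}

\begin{proof}
The function $f_z=S^*(\cdot,(z,0))$ is even and convex. For $c\perp z$, invariance gives $f_z(x+c)-f_z(x)=f_z(c)-f_z(0)$ for all $x$. The choice $x=-c$ shows that this difference is zero. Hence $f_z(x)=\rho(z,z^\top x)$ for some $\rho$ as stated. Every $(z,y)$ is a translate of $(z,0)$, which gives the formula for $S^*(x,\cdot)-S^*(0,\cdot)$. The converse follows as in Corollary~\ref{cor:location}.
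\end{proof}

These are the generalized M-functionals whose estimating function is odd and monotone in the residual; see \citet[Chapter 6]{Hampel1986}.

\subsection{Curved action domains}

We return to a general group $G$ and equip $\A$ with an invariant Riemannian metric.

\begin{thm}\label{thm:curved}
Suppose that some $s\in K$ has derivative $-I$ at $o$. Then every equivariant, mixture-continuous, regularly elicitable functional has a regular strictly consistent scoring function with invariant differences and geodesically convex expected scores.
\end{thm}

\begin{proof}
Take $\kappa$ from Proposition~\ref{prop:ident} and let $D$ be the Levi-Civita derivative. For $F\in\Fs$, Lemma~\ref{lem:form}(i) gives $\omega_{sF}(o)=-\omega_F(o)$ and $D\omega_{sF}(o)=D\omega_F(o)$. So $F^s=\frac12F+\frac12sF$ has $T(F^s)=o$ by Proposition~\ref{prop:ident}(ii), and $D\omega_F(o)=J(o,F^s)$ is symmetric and positive semi-definite. By equivariance, the same holds at every point. Apply Lemma~\ref{lem:form}(iii) with $m\equiv1$, then Proposition~\ref{prop:global} and \eqref{eq:approx}.
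\end{proof}

For instance, this covers isometry equivariant centres of distributions on hyperbolic space. In the Klein model, the resulting scores are order-sensitive on line segments.

\section{Order-preserving scoring functions for other groups}\label{sec:beyond}

\subsection{Translation equivariance}

Let $G=\A=\R^k$, with no assumption on the change of sign.

\begin{thm}\label{thm:plane}
Let $k\le2$, and let $T$ be translation equivariant, mixture-continuous and regularly elicitable. Then $T$ has a regular strictly consistent scoring function with $\chi$-invariant differences, where $\chi(c)=\exp(a^\top c)$ for some $a\in\R^k$. For $k=1$ one can take $a=0$.
\end{thm}

\begin{proof}
For $k=1$, every $1$-form is closed. For $k=2$, equation \eqref{eq:tau} says that there are constants $a_1,a_2$ with $\partial_1V_2-\partial_2V_1=a_2V_1-a_1V_2$ at $0$ for all $F\in\Fs$. With $m(x)=\exp(a^\top x)$, this means that $\diff(m\omega_F)$ vanishes at $0$. In both cases Proposition~\ref{prop:global} applies.
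\end{proof}

If $\O=\R^k$ and $\F$ is rich, this score equals $\exp(a^\top y)\rho(x-y)$ up to a function of $y$. Neither the weight nor the restriction on $k$ can be removed.

\begin{prop}\label{prop:counter}
Let $\F$ consist of the compactly supported distributions on $\R^k$, $k\ge2$. Let $q\ne0$ be a quadratic form in $x_1,\dots,x_{k-1}$ and put
\[
T(F)=\E_FY+\E_F\big[q(Y-\E_FY)\big]\,e_k .
\]
Then $T$ is translation equivariant, mixture-continuous and regularly elicitable. No strictly consistent scoring function for $T$, regular or not, has invariant differences. If $k\ge3$ and $q(x)=x_1x_2$, so that $T=\E Y+\Cov(Y_1,Y_2)e_k$, then none is order-preserving.
\end{prop}

\begin{proof}
The map $\Lambda(x)=x+q(x)e_k$ is a diffeomorphism of $\R^k$, and $\Lambda(T(F))=\E_F\Lambda(Y)$. So $\|\Lambda(x)-\Lambda(y)\|^2$ is strictly consistent, and the first assertion is clear.

Let $S$ be strictly consistent and order-preserving, with $\chi$ from Lemma~\ref{lem:ordinal}. Put $\Phi(F)=\bar S(0,F)-\bar S(T(F),F)$. This is a real-valued supremum of affine functions, so it is convex and continuous along closed segments. It is affine on each level set of $T$ and zero on $T^{-1}(0)$.

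We claim that $\Phi(F)$ depends only on $T(F)$. Let $\E_F\Lambda=\E_{F'}\Lambda=u$, and take a point mass $P$ with $\E_P\Lambda=-u$. For $0\le s\le r\le1$,
\[
\Phi\big((1-r)P+(r-s)F+sF'\big)=\alpha(r)+\beta(r)s
\]
is a convex function of $(r,s)$. Its generalized Hessian is positive semi-definite with a zero on the diagonal, so $\beta$ is constant on $(0,1)$. As $\beta(1/2)=0$, the values at $s=0$ and $s=r$ agree. Letting $r\uparrow1$ proves the claim.

Write $\Phi=\varphi\circ T$. By strict consistency, $\varphi\circ\Lambda^{-1}$ is strictly convex. In particular, $\varphi$ is continuous and does not belong to the translation invariant space $\mathcal L$ spanned by $1,x_1,\dots,x_{k-1}$ and $x_k+q(x)$. By \eqref{eq:chi},
\[
\Phi(F+c)-\chi(c)\Phi(F)=\bar S(0,F+c)-\bar S(c,F+c).
\]
The right-hand side is affine in $F$, and the left-hand side depends only on $\E_F\Lambda$. Hence $\varphi(\cdot+c)-\chi(c)\varphi\in\mathcal L$. Thus translations act continuously on the finite-dimensional space $\mathcal L\oplus\R\varphi$. It follows that $\varphi$ and $\chi$ are smooth and that
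\[
\partial_i\varphi-a_i\varphi\in\mathcal L\quad\text{for all }i,\qquad a=\nabla\chi(0).
\]

Suppose $a=0$, as is the case for invariant differences. Then every $\partial_k\partial_i\varphi$ is constant. So $\partial_k\varphi$ is an affine member of $\mathcal L$ and does not depend on $x_k$. Then $\varphi\circ\Lambda^{-1}$ is affine in the direction $e_k$, a contradiction.

Suppose $a_i\ne0$ for some $i$. The operator $\partial_i-a_i$ is invertible on $\mathcal L$, so it annihilates $\varphi-\ell$ for some $\ell\in\mathcal L$. It then annihilates each $(\partial_j-a_j)(\varphi-\ell)\in\mathcal L$, and these functions must vanish. Hence $\varphi(x)=\ell(x)+C\exp(a^\top x)$. If $k\ge3$ and $q=x_1x_2$, choose $v\ne0$ with $v_2=0$ and $a^\top v=0$. On the line $\R v$, the map $\Lambda$ is the identity and $\varphi$ is affine. This again contradicts strict convexity.
\end{proof}

\subsection{The pair (location, scatter)}

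Let $\O=\R^d$, and let $\A$ consist of the pairs $(\mu,\Sigma)$ with $\mu\in\R^d$ and $\Sigma$ positive definite. The group $G$ of invertible affine maps $y\mapsto a+By$ acts by $(\mu,\Sigma)\mapsto(a+B\mu,B\Sigma B^\top)$. Here $o=(0,I)$ and $K=O(d)$. The group $K$ fixes every point $(0,sI)$, so Theorem~\ref{thm:curved} does not apply. We write $\Delta=\|\Sigma^{-1/2}(y-\mu)\|$. A \emph{test distribution} is a distribution with a $C^\infty$ density of compact support. It is of the form $\delta_0^\eta$, and every $\delta_y^\eta$ is a test distribution.

\begin{thm}\label{thm:scatter}
Let $d\ge1$, let $\F$ be rich, and let $T\colon\F\to\A$ be mixture-continuous. Then $T$ is affine equivariant and regularly elicitable if and only if it has a regular strictly consistent scoring function which, up to an additive function of $y$, equals
\begin{equation}\label{eq:types}
\text{\upshape(I)}\quad\rho(\Delta)+\frac c2\log\det\Sigma\qquad\text{or}\qquad\text{\upshape(II)}\quad(\det\Sigma)^{b/2}\rho(\Delta),
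\end{equation}
with $\rho\colon[0,\infty)\to\R$ continuous, $c\in\R$ and $b\ne0$. These scores are order-preserving under all affine transformations.
\end{thm}

\begin{proof}
The scores in \eqref{eq:types} have $\chi$-invariant differences, with $\chi\equiv1$ and $\chi=|\det B|^b$ respectively. This proves sufficiency and the last assertion.

For necessity, take $\kappa$ from Proposition~\ref{prop:ident}. We look for an integrating factor $m=(\det\Sigma)^{b/2}$, $b\in\R$. If $d=1$, then $k=2$, and \eqref{eq:tau} reads $\diff\omega_F(o)=-\vartheta\wedge\omega_F(o)$ for a unique covector $\vartheta$. It is $K$-invariant, hence a multiple of $\diff\Sigma$, and this gives $b$. In Steps 1 to 3 let $d\ge2$.

\emph{Step 1: The estimating function.} Identify an element $\xi=(a,X)$ of the Lie algebra of $G$ with the vector field $a+Xz$ on $\R^d$, and let $\partial_\xi$ be differentiation along it. It induces the tangent vector $\dot\xi=(a,X+X^\top)$ at $o$. Differentiating \eqref{eq:shift} shows that, for a test distribution $F$ with density $f$,
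\[
\omega_F(o)(\dot\xi)=\langle\psi_\xi,f\rangle,\qquad\psi_\xi=\beta_\xi-\partial_\xi S^\kappa(o,\cdot),
\]
where $\beta_\xi$ is continuous and $\psi_\xi$ is a generalized function. Let $W$ be the vector space of all $\psi_\xi$. We record two facts.
\begin{enumerate}[(a)]
\item If $\dot\xi\ne0$, then $\psi_\xi$ is neither non-negative nor non-positive. This follows from Proposition~\ref{prop:ident}(i), because $\omega_{P^\eta}(o)=\int\omega_{\delta_y^\eta}(o)\,P(\diff y)$. By regularity, this integral converges absolutely.
\item If $\psi_\xi$ agrees with a polynomial off the origin, then it does so everywhere. Indeed, let $\phi$ be a smooth cut-off function equal to $1$ near $0$. The difference takes the same value on $f$ as on $f\phi(\cdot/s)$. This value is $O(s^{d-1})$ as $s\downarrow0$, since only first derivatives of continuous functions occur.
\end{enumerate}
By Lemma~\ref{lem:form}(i), the family $\psi$ is $O(d)$-equivariant. The stabilizer of $z\ne0$ in $O(d)$ fixes only the multiples of $z$ among vectors, and only the combinations of $zz^\top$ and $I$ among symmetric matrices. Passing to polar coordinates, we get generalized functions $u,w,v$ of $r=\|z\|^2/2>0$ such that, off the origin,
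\begin{equation}\label{eq:psi}
\psi_{(a,X)}=-u\,a^\top z-w\,z^\top Xz+v\tr X=-\partial_{(a,X)}\rho_0+p\,a^\top z+v\tr X .
\end{equation}
Here $\rho_0$ is a primitive of $w$, and $p=w-u$.

\emph{Step 2: The integrability conditions.} Pull $\omega_F$ back along $g\mapsto go$. Its value at $g$ on the left-invariant field $\xi$ is $\langle\psi_\xi\circ g^{-1},f\rangle$. The usual formula for the exterior derivative gives
\[
\diff\omega_F(o)(\dot\xi,\dot\zeta)=\langle C_{\xi,\zeta},f\rangle,\qquad C_{\xi,\zeta}=\partial_\zeta\psi_\xi-\partial_\xi\psi_\zeta-\psi_{[\xi,\zeta]} .
\]
By \eqref{eq:tau} and richness, $C_{\xi,\zeta}\in W$. The terms with $\rho_0$ cancel in $C_{\xi,\zeta}$, since they come from an exact form.

Take the commuting fields $\xi=e_1$ and $\zeta=z_2e_2$. Off the origin, $C_{\xi,\zeta}=z_1(p'z_2^2-v')$. By parity in the coordinates, this equals $-b\,uz_1$ for a constant $b$. Since $z_2^2$ is not a function of $r$,
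\[
p'=0,\qquad v'=bu .
\]
Next take the commuting fields $\xi=e_1$ and $\zeta=z_2e_1$. Then $C_{\xi,\zeta}=pz_2$, which must be a multiple of $uz_2$. So either $p=0$, or $u$ is a non-zero constant.

\emph{Step 3: The two cases.} If $u$ is a non-zero constant, then $w$ is constant and $v$ is affine in $r$. By (b), formula \eqref{eq:psi} holds on all of $\R^d$. By (a), we have $w\ne0$, and $\psi_{(0,I)}$ is a non-zero multiple of $\|z\|^2-d/\gamma$ for some $\gamma>0$. The absolute convergence in (a) shows that all $F\in\F$ have finite second moments. By Proposition~\ref{prop:ident}(ii), a distribution $F\in\Fs$ has $T(F)=o$ if and only if $\E_FY=0$ and $\gamma\,\E_FYY^\top=I$. Equivariance and Lemma~\ref{lem:cont} give $T=(\E Y,\gamma\Cov Y)$ on $\F$. This functional is elicited by type (I) with $c=1$ and $\rho(\Delta)=\gamma\Delta^2/2$.

If $p=0$, then $v=b\rho_0+c_0$ for a constant $c_0$. Let $m=(\det\Sigma)^{b/2}$. For $\xi=(a,X)$ and $\zeta=(a',X')$, the value of $\diff(m\omega_F)(o)$ at $(\dot\xi,\dot\zeta)$ is represented by
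\[
C_{\xi,\zeta}+b\big(\psi_\zeta\tr X-\psi_\xi\tr X'\big)\in W .
\]
Off the origin, $C_{\xi,\zeta}=b(\partial_\zeta\rho_0\tr X-\partial_\xi\rho_0\tr X')$, so the displayed element vanishes there. By (b) it vanishes everywhere. Hence $\diff(m\omega_F)(o)=0$ for all test distributions and, by integration as in (a), for all $F\in\Fs$.

\emph{Step 4: The form of the score.} In this case, and for $d=1$, Proposition~\ref{prop:global} gives a regular strictly consistent $S^*$ with $\chi=|\det B|^b$. By richness, \eqref{eq:chi} holds for single observations. The function $z\mapsto S^*((0,I),z)-S^*((z,I),z)$ is continuous and $O(d)$-invariant, and we call it $\rho(\|z\|)$. Put $n(B)=S^*((0,BB^\top),0)-S^*((0,I),0)$. Then \eqref{eq:chi} yields
\[
S^*((\mu,\Sigma),y)=(\det\Sigma)^{b/2}\rho(\Delta)+n(\Sigma^{1/2})+S^*((y,I),y)
\]
and $n(BB')=n(B)+|\det B|^bn(B')$. If $b=0$, then $n$ is a continuous homomorphism, so $n(B)=c\log|\det B|$. This is type (I). If $b\ne0$, commuting $B$ with $2I$ shows that $n(B)$ is a constant multiple of $|\det B|^b-1$. Adding this constant to $\rho$ gives type (II).
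\end{proof}

\begin{exmp}
Type (I) contains the score of \citet{DawidSebastiani1999} for mean and covariance.\footnote{For $d=1$, this score is translation invariant and strictly consistent for (mean, variance). So Proposition 4.9 in the first arXiv version of \citet{FZ2019} cannot hold as stated. Its proof omits a mixed derivative of $\phi$ in the formula for $\partial_2S$.} It also contains the negative log-likelihoods of the multivariate $t$-distributions with $\nu>1$ degrees of freedom. After subtracting a function of $y$, these are strictly consistent on the class of all distributions with a density \citep{KentTyler1991,DPS2015}. The theorem does not say which $\rho$ give a unique minimizer on a prescribed class.
\end{exmp}

For $d=1$, the group in Theorem~\ref{thm:scatter} contains the change of sign. The pair (mean, variance) respects it, whereas (Value at Risk, Expected Shortfall) does not. Thus the theorem is compatible with the negative result for the latter pair in \citet[Proposition 4.10]{FZ2019}.

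\subsection{Robustness}

Let $d_{\mathrm{TV}}(F,F')=\sup_E|F(E)-F'(E)|$. The \emph{breakdown point} $\eps^*(F)$ of a location and scatter functional $T$ is the supremum of all $\eps\in[0,1]$ for which $\{T(F'):F'\in\F,\ d_{\mathrm{TV}}(F,F')\le\eps\}$ is relatively compact in $\A$.

\begin{thm}\label{thm:breakdown}
Let $d\ge2$ and let $\F$ contain all test distributions. Let $T$ be an affine equivariant, mixture-continuous, regularly elicitable functional of location and scatter. Then
\[
\eps^*(F)\le\frac1{d+1}
\]
for every $F\in\F$ with a density. If $\eps^*(F)>0$ for one such $F$, then $T$ is the maximum likelihood functional of an elliptical family. That is, it has a strictly consistent score of type {\upshape(I)} with $c=1$ and $\int\exp(-\rho(\|z\|))\dint z<\infty$.
\end{thm}

\begin{proof}
The class $\F$ is rich, so Theorem~\ref{thm:scatter} applies. Represent a forecast by a standardizing map $y\mapsto a+By$, so that $\Delta=\|a+By\|$. For compactly supported $P$, put
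\begin{align*}
\text{(I)}\quad L(a,B;P)&=\E_P\,\rho(\|a+BY\|)-c\log|\det B|,&h(r)&=\rho(r)-cd\log r,\\
\text{(II)}\quad L(a,B;P)&=|\det B|^{-b}\,\E_P\,\rho(\|a+BY\|),&h(r)&=r^{-bd}\rho(r),
\end{align*}
where $r>0$. For a test distribution $P$, the function $L(\cdot\,;P)$ is minimized exactly at the representatives of $T(P)$.

\emph{Step 1: The shape of $h$.} Let $P$ be an $O(d)$-invariant test distribution supported away from $0$. On such distributions, $T$ takes exactly the values $(0,R^{-2}I)$, $R>0$. By \eqref{eq:nau}, the function $R\mapsto L(0,RI;P)$ first decreases strictly and then increases strictly. In case (I) it equals $\E_Ph(R\|Y\|)$ plus a constant, and in case (II) it equals $\E_P[\|Y\|^{bd}h(R\|Y\|)]$. So $h$ is not monotone. Letting $\|Y\|$ concentrate at $1$ shows that $h$ is quasi-convex. Hence there are $r_1<r_2<r_3$ with $h(r_2)<\min\{h(r_1),h(r_3)\}$, and $h$ is non-increasing on $(0,r_1]$ and non-decreasing on $[r_3,\infty)$. In particular, $h$ is bounded below.

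\emph{Step 2: Distant contamination.} Let $0<\eps<\eps^*(F)$, and choose a test distribution $F'$ with $d_{\mathrm{TV}}(F,F')<\eps^*(F)-\eps$. Then $T((1-\eps)F'+\eps H)$ stays in a compact set as $H$ ranges over all test distributions. Let $H$ be supported in the unit ball around $Re_1$, and compare the optimal value of $L$ with its value at $a=0$, $B=\diag(1/R,1,\dots,1)$. We find a constant $M\ge1$ and, for all large $R$, a radius $r_R\in[R/M,MR]$ with
\begin{equation}\label{eq:far}
\text{(I)}\quad\eps\rho(r_R)\le c\log R+O(1),\qquad\qquad\text{(II)}\quad\rho(r_R)\le O(R^b+1).
\end{equation}

\emph{Step 3: Type (II) is impossible.} Let $b>0$. Then $\rho\ge0$, since otherwise $L(a,sI;P)\to-\infty$ as $s\downarrow0$ for a suitable $a$. So $h(r_3)>0$, and $\rho(r)\ge h(r_3)r^{bd}$ for $r\ge r_3$. As $d\ge2$, this contradicts \eqref{eq:far}.

Let $b<0$. For large $r$, apply \eqref{eq:far} with $R=Mr$ and use $h(r)\le h(r_R)$. This shows that $\rho$ is bounded above. Since $h$ is bounded below, $\ell=\liminf_{r\to\infty}\rho(r)$ lies in $[0,\infty)$. Also $h(r_2)<h(0+)=0$, so $\rho$ has a negative minimum $\rho(r_0)=-n$. Choose $\alpha\in[0,1)$ as follows. If $\ell=0$, let $\alpha=0$. Otherwise let $\alpha$ be slightly smaller than $\ell/(n+\ell)$. In both cases we can ensure that $\alpha'=1-(1-\alpha)/d$ satisfies
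\begin{equation}\label{eq:alpha}
\alpha'n>(1-\alpha')\ell .
\end{equation}
Let $P$ put mass $\alpha$ at $0$ and spread the rest evenly over the points $\pm e_i$. Let $P_s$ be its convolution with an $O(d)$-invariant test distribution supported in the ball of radius $s<1/2$. Then $P_s$ is invariant under signed permutations of the coordinates, so $T(P_s)=(0,R^{-2}I)$ for some $R$. Therefore
\[
\min L(\cdot\,;P_s)\ge\inf_{R>0}R^{|b|d}\Big(-\alpha n+(1-\alpha)\min_{[R/2,\,3R/2]}\rho\Big)>-\infty .
\]
The last inequality holds for $\ell>0$ because the bracket is eventually positive, and for $\ell=0$ because $h$ is bounded below. Letting $s\downarrow0$, we see that $L(\cdot\,;P)$ is bounded below. But for $a=r_0e_1$ and $B=\diag(\delta,\dots,\delta,R)$,
\[
L(a,B;P)=(\delta^{d-1}R)^{|b|}\Big(-\alpha'n+\theta(\delta)+(1-\alpha')\,\rho\big((r_0^2+R^2)^{1/2}\big)\Big),
\]
where $\theta(\delta)$ does not depend on $R$ and tends to $0$ with $\delta$. By \eqref{eq:alpha}, for small fixed $\delta$ this tends to $-\infty$ along a sequence $R\to\infty$, a contradiction.

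\emph{Step 4: Type (I).} Letting $B\to0$ shows that $c\ge0$. If $c=0$, the same limit gives $\min L(\cdot\,;P)\le\min h$ for every test distribution $P$. For $P$ as in Step 1, some multiple of $\|Y\|$ would then lie in $[r_1,r_3]$ almost surely. This fails when the support of $P$ is wide enough. So $c>0$, and we rescale the score to have $c=1$.

Now $\rho=h+d\log$ eventually increases to infinity. By \eqref{eq:far} with $R=Mr$, we get $\eps\rho(r)\le\log r+O(1)$. Next let $H$ concentrate at $0$. The optimal forecasts stay in a compact set, so the optimal values of $L$ stay bounded. In the limit,
\[
(1-\eps)\,\E_{F'}\rho(R\|Y\|)+\eps\rho(0)-d\log R
\]
is bounded below in $R$. Since $F'$ has bounded support, we conclude that
\[
\frac d{1-\eps}\log r-O(1)\le\rho(r)\le\frac1\eps\log r+O(1),\qquad r\to\infty .
\]
The lower bound makes $\exp(-\rho(\|z\|))$ integrable. The two bounds together give $\eps\le1/(d+1)$.
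\end{proof}

Apart from the approximation of $F$ by $F'$, the proof uses only contamination. Under contamination, the $t$-functionals have breakdown point $1/(d+\nu)$ at distributions with a density \citep{DuembgenTyler2005}, which approaches the bound as $\nu\downarrow1$. There are affine equivariant procedures whose breakdown point does not decrease with the dimension, such as S-estimators \citep{Davies1987}. By Theorem~\ref{thm:breakdown}, a mixture-continuous affine equivariant functional that exceeds the bound has no regular strictly consistent scoring function.

\end{document}
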